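\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Din}{D_{\mathrm{in}}}
\newcommand{\din}{d_{\mathrm{in}}}
\DeclareMathOperator{\sat}{sat}

\title{A short proof of scalable global state synchronization of\\ discrete-time double integrators with input saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Saberi and Stoorvogel showed that a scale-free linear protocol globally synchronizes discrete-time double integrators with saturated inputs. The graph must contain a directed spanning tree, one root agent stays inactive, the other agents exchange protocol variables and know bounds on their in-degrees, and the gains lie in a zone bounded by a parabola. We give a short, self-contained proof of this theorem. Its core is one scalar identity, which is multiplied by the saturated input and summed. No Lyapunov equation, matrix inequality or invariance principle is used. The proof covers full-state coupling and, with any stable observer, partial-state coupling. It works for all gains with $k_1>0$ and $3k_1/2<k_2<2+k_1/2$, a triangle that contains the original zone.
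\end{abstract}

\section{Introduction}

A multi-agent system (MAS) synchronizes when its agents, using only relative information from their neighbors, approach a common trajectory. The books \cite{bullo,ren-cao,saberi-book} describe the subject and its applications.

When the actuators saturate, low-gain linear protocols can handle a prescribed compact set of initial conditions \cite{su}. Arbitrary initial conditions are harder. For neutrally stable and double-integrator agents they were treated in \cite{meng} (continuous time) and \cite{yang-consensus} (discrete time), under restrictions on the graph. Protocols that are \emph{scale-free}, in that their design uses neither the graph nor the number of agents, were obtained for regulated synchronization in \cite{liu-automatica,liu-ijrnc}.

Liu, Saberi and Stoorvogel \cite{source} proved that scale-free linear protocols give global state synchronization of discrete-time double integrators, on graphs with a directed spanning tree, whenever the two feedback gains satisfy
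\begin{equation}\label{parabola}
0<k_1<1,\qquad (1+k_1-k_2)^2<1-k_1 .
\end{equation}
Their proof builds a Lyapunov function for the whole network. One part of it comes from a Lyapunov matrix inequality, whose solvability is deduced from a spectral lemma in \cite{grip}. The two parts are balanced by a graph-dependent weight, the decrement is tested by a Schur complement, and LaSalle's principle gives convergence. We know of no simpler proof in the literature.

This paper reproves the theorem for the same protocols. Its contributions are the following.
\begin{itemize}
\item The nonlinear part of the proof is reduced to the scalar identity \eqref{identity}. After multiplication by the saturated input, each term on its left is bounded below by a telescoping expression. The network enters only on the right, as a summable sequence, and this is harmless because the saturated input is bounded by $1$. All the steps listed above become unnecessary.
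\item One lemma serves for both full- and partial-state coupling. It needs only
\begin{equation}\label{triangle}
k_1>0,\qquad |1+k_1-k_2|<1-\tfrac{k_1}{2},
\end{equation}
that is, $k_1>0$ and $3k_1/2<k_2<2+k_1/2$. Condition \eqref{parabola} implies \eqref{triangle}, since $1-k_1\le(1-k_1/2)^2$.
\end{itemize}

Several ingredients are borrowed. The error variables are those of \cite{source}, and the quantity that telescopes is closely related to one part of the Lyapunov function there (Remark~\ref{compare}). Multiplying by the output of a nonlinearity and summing is the classical method of absolute stability theory; see \cite{jury-lee,coughlan}. Lemma~\ref{graph} is a standard fact about substochastic matrices \cite{bullo}. For a single undisturbed double integrator, the threshold $k_2=3k_1/2$ and the periodic solutions below it are due to Yang, Stoorvogel and Saberi \cite{yang-single}; see \cite{yang-periodic} for periodic solutions in networks. As we recall, the triangle also occurs in \cite{liu-ijrnc}. These last two works on the triangle, \cite{yang-single,liu-ijrnc}, are credited from memory. We claim no priority for the zone, and none of the cited results is used in our proofs.

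\subsection*{Notations and definitions}

Time is $t=0,1,2,\dots$, and $x^+$ stands for $x(t+1)$ when $x=x(t)$. A matrix is \emph{Schur stable} if its eigenvalues lie in the open unit disc. Its powers then decay exponentially. The Kronecker product is written $\otimes$. We put $\sat(w)=\max\{-1,\min\{1,w\}\}$, and $\sigma$ applies $\sat$ to each entry of a vector.

A weighted directed graph on $\{1,\dots,N\}$ is given by numbers $a_{ij}\ge0$ with $a_{ii}=0$. It has an edge from $j$ to $i$ when $a_{ij}>0$. The in-degree of node $i$ is $\din(i)=\sum_j a_{ij}$. A \emph{root} is a node from which every other node can be reached along a directed path. A root exists exactly when the graph contains a directed spanning tree.

\section{Problem formulation}

The MAS has $N$ agents
\begin{equation}\label{agent}
x_i^+=Ax_i+B\sigma(u_i),\qquad y_i=Cx_i,\qquad
A=\begin{pmatrix}I&I\\0&I\end{pmatrix},\quad B=\begin{pmatrix}0\\I\end{pmatrix},
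\end{equation}
with $x_i\in\R^{2n}$ and $u_i\in\R^n$. \emph{Full-state coupling} means $C=I$, and \emph{partial-state coupling} means $C=(I\ \ 0)$. Agent $i$ receives
\begin{equation}\label{signals}
\zeta_i=\sum_{j=1}^N a_{ij}(y_i-y_j),\qquad \hat\zeta_i=\sum_{j=1}^N a_{ij}(\xi_i-\xi_j),
\end{equation}
where $\xi_j$ is a variable generated by the protocol of agent $j$.

\begin{definition}
$\mathbb G^N$ is the set of weighted directed graphs on $N$ nodes that have a root.
\end{definition}

As in \cite{source}, one root $\theta$ is singled out, and each agent $i$ knows a number $\Din(i)\ge\din(i)$.

\begin{problem}\label{problem}
Using only $(A,B,C)$ and the local bound $\Din(i)$, design for each agent a dynamic protocol, linear in its own state and in $\sigma(u_i)$, $\zeta_i$ and $\hat\zeta_i$, such that
\begin{equation}\label{sync}
\lim_{t\to\infty}\bigl(x_i(t)-x_j(t)\bigr)=0\quad\text{for all }i,j.
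\end{equation}
This is required for every $N$, every graph in $\mathbb G^N$, and all initial states of the agents and of their protocols.
\end{problem}

\section{Protocol design}

Both protocols below are those of \cite{source}. We write $K=-(k_1I\ \ k_2I)$ and $c_i=1/(1+\Din(i))$.

\subsection{Full-state coupling}

\noindent\textbf{Linear Protocol 1.} The root has $u_\theta\equiv0$ and $\chi_\theta\equiv0$. Every agent sends $\xi_i=\chi_i$, and for $i\ne\theta$,
\begin{equation}\label{protocol1}
\chi_i^+=A\chi_i+B\sigma(u_i)+c_iA(\zeta_i-\hat\zeta_i),\qquad u_i=K\chi_i .
\end{equation}

\begin{remark}
The convention $\chi_\theta\equiv0$ is implicit in \cite{source}, whose closed-loop equations omit $\chi_\theta$. It is needed. Otherwise, with $n=1$, two agents and the single edge from $\theta=1$ to $2$, the values $x_1=\chi_1=(1,0)^{\mathsf T}$ and $x_2=\chi_2=0$ would persist forever.
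\end{remark}

\begin{theorem}\label{thm1}
Consider the MAS \eqref{agent}, \eqref{signals} with $C=I$. Let the gains satisfy \eqref{triangle}, which is the case in particular under \eqref{parabola}. Then Protocol~1 solves Problem~\ref{problem}: it achieves \eqref{sync} from all initial conditions, for every $N$, every graph in $\mathbb G^N$, every root $\theta$ and all bounds $\Din(i)\ge\din(i)$.
\end{theorem}

The proof uses two lemmas, one about a single scalar agent and one about the graph.

\begin{lemma}\label{scalar}
Assume \eqref{triangle}. If real sequences satisfy
\[
p_{t+1}=p_t+v_t,\qquad v_{t+1}=v_t+\sat(u_t),\qquad u_t=-k_1p_t-k_2v_t+\delta_t,
\]
and $\sum_t|\delta_t|<\infty$, then $p_t\to0$ and $v_t\to0$.
\end{lemma}

\begin{proof}
Split the input as $u_t=s_t+q_t$ with $s_t=\sat(u_t)$. Put $\alpha=1-k_1/2$ and $\beta=1+k_1-k_2$, so that $\alpha>|\beta|$. For $t\ge1$,
\begin{equation}\label{difference}
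u_t-u_{t-1}=-k_1v_{t-1}-k_2s_{t-1}+\delta_t-\delta_{t-1}.
\end{equation}
Substituting $u=s+q$ and $v_{t-1}=\frac12(v_{t+1}+v_t)-\frac12s_t-s_{t-1}$ gives
\begin{equation}\label{identity}
(q_t-q_{t-1})+\tfrac{k_1}{2}(v_{t+1}+v_t)+(\alpha s_t-\beta s_{t-1})=\delta_t-\delta_{t-1}.
\end{equation}
Multiply by $s_t$. We have $|s_t|\le1$, and $s_tq_t=|q_t|$ because $s_t$ is the sign of $q_t$ whenever $q_t\neq0$. Also $s_t=v_{t+1}-v_t$ and $2|s_ts_{t-1}|\le s_t^2+s_{t-1}^2$. Hence
\begin{align*}
s_t(q_t-q_{t-1})&\ge|q_t|-|q_{t-1}|,\\
s_t(v_{t+1}+v_t)&=v_{t+1}^2-v_t^2,\\
s_t(\alpha s_t-\beta s_{t-1})&\ge\tfrac{|\beta|}{2}(s_t^2-s_{t-1}^2)+(\alpha-|\beta|)s_t^2 .
\end{align*}
Sum over $t=1,\dots,T$ and drop the nonnegative terms left at the upper end. For every $T$,
\[
(\alpha-|\beta|)\sum_{t=1}^T s_t^2\le|q_0|+\tfrac{k_1}{2}v_1^2+\tfrac{|\beta|}{2}s_0^2+2\sum_{t=0}^\infty|\delta_t|<\infty .
\]
So $\sat(u_t)\to0$, that is, $u_t\to0$. Now \eqref{difference} gives $v_t\to0$, and then $k_1p_t=\delta_t-u_t-k_2v_t\to0$.
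\end{proof}

Let $d_{ij}=c_ia_{ij}$ for $j\ne i$, and $d_{ii}=1-c_i\din(i)$. These numbers are nonnegative, and $\sum_jd_{ij}=1$. Let $\bar D=[d_{ij}]_{i,j\ne\theta}$.

\begin{lemma}\label{graph}
If $\theta$ is a root, then $\bar D$ is Schur stable.
\end{lemma}

\begin{proof}
Let $\bar Dz=\lambda z$ with $z\neq0$, and set $z_\theta=0$. Take a path from $\theta$ to a node where $|z_l|$ is maximal, and let $i$ be the first such node on it. Its predecessor $j$ has $d_{ij}>0$ and $|z_j|<|z_i|$. Therefore $|\lambda||z_i|\le\sum_ld_{il}|z_l|<|z_i|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\bar x_i=x_i-x_\theta$ and $e_i=\bar x_i-\chi_i$. Then $e_\theta=0$ and $\zeta_i-\hat\zeta_i=\sum_ja_{ij}(e_i-e_j)$. Since $x_\theta^+=Ax_\theta$, for $i\neq\theta$ we get
\begin{align}
\bar x_i^+&=A\bar x_i+B\sigma(K\bar x_i-Ke_i),\label{xbar}\\
e_i^+&=Ae_i-c_iA\sum_ja_{ij}(e_i-e_j)=A\sum_{j\ne\theta}d_{ij}e_j.\label{error}
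\end{align}
The system \eqref{error} has matrix $\bar D\otimes A$. This is Schur stable by Lemma~\ref{graph}, as $1$ is the only eigenvalue of $A$. Thus each $e_i$ decays exponentially. Equation \eqref{xbar} consists of $n$ copies of the system in Lemma~\ref{scalar}, with the entries of $-Ke_i$ as $\delta$. Hence $\bar x_i\to0$ for all $i$, which is \eqref{sync}.
\end{proof}

\begin{remark}\label{compare}
In one scalar channel, the function $V_1$ of \cite{source} equals $2|q_t|+k_1v_{t+1}^2+(1-k_1)s_t^2$. Up to a factor $2$ and the weight of $s_t^2$, this is what telescopes in Lemma~\ref{scalar}. The first of our three estimates is equivalent to \cite[Lemma~1]{source}. The saving has two sources. Identity \eqref{identity} separates the calculation into three one-line estimates. Also, the network error is bounded through $|s_t|\le1$, whereas \cite{source} absorbs it into a quadratic form, at the cost of a second Lyapunov function and a weight.
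\end{remark}

\subsection{Partial-state coupling}

Choose $F$ with $A-FC$ Schur stable. For instance, $F=(2I\ \ I)^{\mathsf T}$ makes $A-FC$ nilpotent.

\medskip
\noindent\textbf{Linear Protocol 2.} The root has $u_\theta\equiv0$ and $\chi_\theta\equiv0$. Every agent sends $\xi_i=(\chi_i,\sigma(u_i))$, and $\hat\zeta_i=(\hat\zeta_{i1},\hat\zeta_{i2})$ is split accordingly. For $i\ne\theta$,
\begin{equation}\label{protocol2}
\begin{aligned}
\hat x_i^+&=(A-FC)\hat x_i+c_i(B\hat\zeta_{i2}+F\zeta_i),\\
\chi_i^+&=A\chi_i+B\sigma(u_i)+A\hat x_i-c_iA\hat\zeta_{i1},\qquad u_i=K\chi_i .
\end{aligned}
\end{equation}

\begin{remark}
The display of this protocol in \cite{source} has $Bu_i$ in place of $B\sigma(u_i)$. We read this as a misprint, since the problem statement, the proof and the example there all use $\sigma(u_i)$. The condition on $F$ is stated there within the proof.
\end{remark}

\begin{theorem}\label{thm2}
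Consider the MAS \eqref{agent}, \eqref{signals} with $C=(I\ \ 0)$. Let $A-FC$ be Schur stable, and let the gains satisfy \eqref{triangle}, which is the case in particular under \eqref{parabola}. Then Protocol~2 solves Problem~\ref{problem}: it achieves \eqref{sync} from all initial conditions, for every $N$, every graph in $\mathbb G^N$, every root $\theta$ and all bounds $\Din(i)\ge\din(i)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm2}]
Define $\bar x_i$ and $e_i$ as before, so that \eqref{xbar} still holds. For $i\neq\theta$ let $r_i=c_i\sum_ja_{ij}(x_i-x_j)$ and $\bar e_i=r_i-\hat x_i$. Then
\[
r_i^+=Ar_i+c_iB\hat\zeta_{i2},\qquad Cr_i=c_i\zeta_i,\qquad r_i-c_i\hat\zeta_{i1}=c_i\sum_ja_{ij}(e_i-e_j),
\]
and \eqref{protocol2} gives
\[
\bar e_i^+=(A-FC)\bar e_i,\qquad e_i^+=A\sum_{j\ne\theta}d_{ij}e_j+A\bar e_i .
\]
This linear system is block triangular, with Schur stable diagonal blocks $I\otimes(A-FC)$ and $\bar D\otimes A$. So each $e_i$ decays exponentially, and Lemma~\ref{scalar} applied to \eqref{xbar} gives $\bar x_i\to0$.
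\end{proof}

\section{Examples}

The following cases illustrate condition \eqref{triangle} with $n=1$. They play no part in the proofs above.

\subsection*{Case I: gains inside the triangle}

The simulations in \cite{source} use $(k_1,k_2)=(1/2,1)$, for which $\alpha=3/4$ and $\beta=1/2$. The point $(1,2)$, which needs a separate remark in \cite{source}, has $\alpha=1/2$ and $\beta=0$. The point $(3/2,5/2)$ lies well outside \eqref{parabola} and has $\alpha=1/4$ and $\beta=0$. Theorems~\ref{thm1} and~\ref{thm2} apply to all three.

\subsection*{Case II: gains outside the triangle}

Periodic solutions of the kind studied in \cite{yang-single} show that neither slanted side of the triangle can be moved outward. Take two agents, the single edge from $\theta=1$ to $2$, and $x_1\equiv0$. Start either protocol with zero errors, so that $u_2=Kx_2$ at all times. For an integer $m\ge1$ let $x_2(0)=(m/4,-m/2)^{\mathsf T}$. While the saturated input equals $1$,
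\[
x_2(t)=\Bigl(\tfrac m4-\tfrac{mt}{2}+\tfrac{t(t-1)}2,\ \ t-\tfrac m2\Bigr)^{\mathsf T},
\]
which equals $-x_2(0)$ at $t=m$. For $k_1>0$ the expression $Kx_2(t)$ is concave in $t$. So the saturated input does equal $1$ for $0\le t\le m-1$, provided
\[
Kx_2(0)=\tfrac m4(2k_2-k_1)\ge1\quad\text{and}\quad Kx_2(m-1)=\tfrac m4(3k_1-2k_2)+k_2-k_1\ge1 .
\]
Both hold for large $m$ if $k_1/2<k_2<3k_1/2$, and for $m=1$ if $k_2\ge2+k_1/2$. Since $\sat$ is odd, $x_2$ is then a nonzero solution of period $2m$, and synchronization fails. We make no claim about the side $k_2=3k_1/2$ itself.

\section{Conclusion}

On a graph with an inactive root, the protocols of \cite{source} turn each of the other agents into a saturated double integrator with a summable disturbance in its input. For gains satisfying \eqref{triangle}, one telescoping sum shows that the saturated input is square summable, and synchronization follows. This proves both synchronization theorems of \cite{source}, on a zone of gains that contains the original one.

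\end{document}
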